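# The Price of Dimension in Learning a Distribution Function from One-Bit Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner wants the distribution function $F$ of a hidden vector $X\in[0,1]^d$, to uniform accuracy $\varepsilon$. At each step it chooses a point $x$ and learns only whether a fresh sample satisfies $X\le x$. Put $L=\lceil\log_2(1/\varepsilon)\rceil$. About $\varepsilon^{-3}$ samples are known to be necessary and $\varepsilon^{-3}L^{O(d)}$ to be sufficient. We close this gap for bounded densities. For fixed $d$ the sample complexity is $\Theta(\varepsilon^{-3}L^{2d-1})$, and uniformly in $d$ it is $\varepsilon^{-3}\binom{d+L}{d}^{\Theta(1)}$. A sequential algorithm extends the second formula to arbitrary distributions on a grid when $d\le L$, even if an adversary chooses the samples. We also answer an open question of Castiglioni, Lunghi and Marchesi by showing that regret $\tilde O(T^{2/3})$ is unattainable for Lipschitz objectives built from a bivariate distribution function.

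## I. Introduction

Many measurements report only whether several quantities are all below chosen thresholds. A deal closes if every party accepts its posted price, and a device passes a test if every component withstands its load. Repeating such a measurement estimates one value of a multivariate distribution function. We ask how many measurements are needed to estimate all its values, and how that number grows with the dimension.

The question fits the indirect-sampling model of Gupta, Joshi and Yağan [1]. They treat each available measurement as an *arm* and stack the indicator vectors of its outcomes into a *sample generation matrix*. The row space of this matrix decides what can be learned and which arms are redundant, and the best allocation of pulls depends on the unknown distribution. These facts have quantitative analogues for threshold arms. Approximate dependencies between arms give our algorithms, and perturbations that are small at most arms give our lower bounds.

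### A. Related Prior Work

In one dimension the problem is that of learning a demand curve. Its sample complexity is $\tilde\Theta(\varepsilon^{-3})$, and the associated pricing regret is $\tilde\Theta(T^{2/3})$ [6], [7]. Okoroafor et al. [8] treat adversarial samples in one dimension.

The closest work is by Castiglioni, Lunghi and Marchesi [2]. On a grid of side $K$ they use $\varepsilon^{-3}\log(K/\delta)^{O(d)}$ samples, where $\delta$ is the failure probability. For densities bounded by $\sigma$ they use $\varepsilon^{-3}\log(\sigma d/\varepsilon\delta)^{O(d)}$ samples. The lower bound they compare with is the one-dimensional one.

In [3] the same authors maximize $g(x)F(x)$ for a known Lipschitz $g$ and $d=2$. They obtain regret $\tilde O(T^{7/10})$ and ask whether $\tilde O(T^{2/3})$ is achievable. That rate has since been reached for the linear payoff of bilateral trade [4], [5].

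Several of our tools are borrowed.

- The estimator in Theorem 3 is a classical hyperbolic-cross projection [9], [10]. Related logarithmic factors occur in passive estimation [11], [12], and quasi-polynomial bounds occur in the approximation of functions of mixed smoothness [13].
- Lemma 2 uses a range tree [14], as does [2].
- Algorithm 1 adapts high-probability exploration by optimization [15], [16].
- The lower bounds use many independent noisy instances as in [17], a hidden parity as in [18], and Hammersley's point set [19].

### B. Main Contributions

Write $B=\binom{d+L}{d}$. At constant confidence, our results are as follows.

| Setting | Previous upper bound | This paper |
|---|---|---|
| Bounded density, fixed $d$ | $\varepsilon^{-3}L^{O(d)}$ | $\Theta(\varepsilon^{-3}L^{2d-1})$ |
| Bounded density, every $d$ | exponential in $d$ | $\varepsilon^{-3}B^{\Theta(1)}$ |
| Any distribution on a grid, fixed $d$ | $\varepsilon^{-3}(\log K)^{O(d)}$ | $O(\varepsilon^{-3}L^{3d-3}\log K)$, also against an adversary |
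| Regret, $d=2$, Lipschitz $g$ | $\tilde O(T^{7/10})$ | at least $T^{2/3}e^{c\sqrt{\ln T}}$ |

All lower bounds hold against adaptive algorithms. For bounded densities, the complexity is polynomial in $d$ at each fixed accuracy, but it is not polynomial in $d$ and $1/\varepsilon$ jointly. For arbitrary distributions, the one-dimensional exponent $3$ survives exactly when $d=o(L)$.

## II. Problem Formulation

Let $X_1,X_2,\dots$ be i.i.d. with law $P$ and distribution function $F(x)=P(X\le x)$, where the inequality is coordinatewise. At step $t$ the learner pulls an arm $x_t$ and observes $Y_t=\mathbf 1\{X_t\le x_t\}$. The choice of arm may be randomized and may depend on the past. Throughout, $\varepsilon\le1/2$ and $\delta\le1/10$. Note that $2^{-L}\le\varepsilon<2^{1-L}$.

**Definition 1 (Sample complexity).** For $\sigma\ge2$, let $N_\sigma(d,\varepsilon,\delta)$ be the least number of pulls with which some algorithm achieves $\Pr[\|\hat F-F\|_\infty>\varepsilon]\le\delta$ for every $P$ on $[0,1]^d$ with density at most $\sigma$. Let $N^{\rm grid}_K(d,\varepsilon,\delta)$ be the same quantity for arbitrary $P$ on $[K]^d$, with arms and evaluation points in $[K]^d$.

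The quantity $N_\sigma$ is nondecreasing in $d$, because a learner can simulate extra independent uniform coordinates. Rounding to a grid gives

$$N_2(d,2\varepsilon,\delta)\le N_K^{\rm grid}(d,\varepsilon,\delta)\qquad\text{for }K\ge2d/\varepsilon. \tag{1}$$

**Example 1.** Let $d=2$. The four corners of a rectangle of zero mass are arms whose means satisfy a linear relation, so one of them is redundant. If the rectangle has mass $\eta$, that arm is redundant up to an error $\eta$.

We write $F_0(x)=\prod_kx_k$ for the uniform distribution function. For $j\in\mathbb N_0^d$ we put $|j|=\sum_kj_k$. The number of $j$ with $|j|=m$ is $S_m=\binom{m+d-1}{d-1}$.

## III. Structural Properties of Threshold Arms

### A. Approximately redundant arms

**Lemma 1.** For $\eta\in(0,1)$, let $m=m(\eta)$ be the least integer $m\ge2d$ with $2^{-m}S_m\le\eta$. Then

$$m\le4d+2\lceil\log_2(1/\eta)\rceil,\qquad 2^m\le4^dS_m/\eta,\qquad\sum_{l>m}2^{-l}S_l\le3\eta .$$

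*Proof.* Evaluating $\sum_lS_lz^l=(1-z)^{-d}$ at $z=2^{-1/2}$ gives $S_l\le4^d2^{l/2}$, and the first bound follows. The second is clear if $m=2d$. Otherwise minimality gives $2^m<2S_{m-1}/\eta$. The third holds because $S_{l+1}/S_l=(l+d)/(l+1)\le3/2$ for $l\ge2d$. ∎

The next lemma shows that, near any reference distribution, a small set of arms makes all the others approximately redundant.

**Lemma 2.** Let $m=m(\eta)$ and $W=2\cdot16^dS_m^3/\eta$. For every $\bar P$ on $[K]^d$, with distribution function $\bar F$, there is a distribution $\pi$ on arms such that every $P$ on $[K]^d$ satisfies

$$\|F-\bar F\|_\infty\le\eta+\sqrt W\,\|F-\bar F\|_{L_2(\pi)}.$$

*Proof.* Spread the mass of each grid point $u$ uniformly over $\prod_k(u_k-1,u_k]$. The new distribution function at a real point is the average of the old one over independent random roundings of the coordinates. By Jensen's inequality, it suffices to construct $\pi$ on real points. Rounded points with a zero coordinate contribute nothing and may be replaced by any arm.

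*Cells.* The whole cube is a cell of order $0$ and depth $0$. Cut each cell of order $k\le d-1$ and depth $l\le m$, along coordinate $k+1$, into $2^{m-l}$ consecutive *slices* of equal $\bar P$-mass. If $k\le d-2$, then for each $i=1,\dots,m-l$ group these slices into $2^i$ consecutive blocks of equal size. The blocks are cells of order $k+1$ and depth $l+i$.

Every slice has mass $2^{-m}$. Call the sequence of values of $i$ leading to a cell its *shape*. There are $\sum_{k<d}\binom mk\le S_m$ shapes, and each shape has $2^m$ slices in total.

Let $\mathcal F$ consist of all slices, together with all initial runs of slices within cells of order $d-1$. Its members are boxes, and $|\mathcal F|\le2^{m+1}S_m$.

*Approximating an orthant.* Fix $x$, and begin by selecting the whole cube. In a selected cell of order $k$, choose $\nu$ so that the first $\nu$ slices lie in $\{u_{k+1}\le x_{k+1}\}$ and all slices after slice $\nu+1$ miss that set. Mark slice $\nu+1$.

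- If $k\le d-2$, the binary expansion of $\nu$ splits the first $\nu$ slices into cells of order $k+1$, at most one for each $i$. Select these cells.
- If $k=d-1$, keep the run of the first $\nu$ slices.

At most one cell of each shape is selected. Let $I$ be the union of the kept runs, and let $O$ be the union of $I$ and the marked slices. Then $I\subseteq\{u\le x\}\subseteq O$ and $\bar P(O\setminus I)\le S_m2^{-m}\le\eta$. Each of $I$ and $O$ is a disjoint union of at most $S_m$ members of $\mathcal F$. By Cauchy–Schwarz,

$$|F(x)-\bar F(x)|\le\eta+\Big(S_m\sum_{R\in\mathcal F}(P(R)-\bar P(R))^2\Big)^{1/2}.$$

Let $\pi$ choose a uniform corner of a uniform member of $\mathcal F$. By inclusion–exclusion, the sum above is at most $4^d|\mathcal F|\,\|F-\bar F\|_{L_2(\pi)}^2$. Lemma 1 gives $4^dS_m|\mathcal F|\le W$. ∎

### B. Nearly null directions

We next construct perturbations that are large at one point and small at almost every arm. Each is a sum of bumps of many shapes. The heights of the bumps add up, while their densities have disjoint supports.

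**Lemma 3.** Suppose $L\ge32d$. Put

$$r=\lfloor L/4\rfloor,\qquad M=2^r,\qquad H=\binom{\lceil L/2\rceil+d-1}{d-1}.$$

Cut $[\frac12,\frac34]^d$ into $M$ equal slabs $Q_1,\dots,Q_M$ along the first coordinate. Let $\Theta_i$ be the box concentric with $Q_i$ with half its side lengths. For each $\theta\in\Theta_i$ there is a function $\Phi_\theta$, vanishing outside the interior of $Q_i$, such that:

1. $\Phi_\theta$ is the distribution function of a signed density bounded by $1$ in absolute value;
2. $0\le\Phi_\theta\le6\varepsilon$ and $\Phi_\theta(\theta)\ge3\varepsilon$;
3. for every $x$, a uniform $\theta\in\Theta_i$ satisfies $\mathbb E_\theta\Phi_\theta(x)^2\le216\cdot192^dM\varepsilon^3/H^2$.

*Proof.* Let $J_m$ be the set of $j$ with $|j|=m$, $j_1\ge r+4$, and $j_k\ge4$ for $k\ge2$. Take the largest $m$ with $2^{-d-m}|J_m|\ge3\varepsilon$. Put $J=J_m$ and $h=2^{-d-m}$.

The value $m_0=L-d-3$ satisfies this condition, and $m_0-r-4d\ge L/2$. Hence $|J|\ge H$. Since $|J_m|$ is nondecreasing in $m$, maximality gives $h|J|\le6\varepsilon$.

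Let $\phi$ equal $1$ on $[-\frac12,\frac12]$, vanish outside $[-1,1]$, and be linear in between. Define

$$\Phi_\theta(x)=h\sum_{j\in J}\prod_{k=1}^d\phi\big(2^{j_k}(x_k-\theta_k)\big).$$

The lower bounds on the $j_k$ keep the support inside $Q_i$. Property 2 is immediate.

The mixed derivative of the $j$-th term has absolute value $h2^{d+m}=1$ on the set where $2^{-j_k-1}<|x_k-\theta_k|<2^{-j_k}$ for all $k$. It vanishes almost everywhere else. These sets are disjoint for distinct $j$, which proves property 1.

The supports of terms $j$ and $j'$ intersect in volume $2^{d-m-\|j-j'\|_1/2}$. Since $\sum_{t\in\mathbb Z}2^{-|t|/2}<6$,

$$\int\Phi_\theta(x)^2\,d\theta\le h^2\,2^{d-m}6^d|J|=24^d\frac{(h|J|)^3}{|J|^2}\le216\cdot24^d\frac{\varepsilon^3}{H^2}.$$

Dividing by $\operatorname{vol}\Theta_i=8^{-d}/M$ proves property 3. ∎

## IV. Bounds on the Sample Complexity

### A. Lower bounds

**Theorem 1.** There are absolute constants $c,L_0>0$ such that, whenever $L\ge\max(32d,L_0)$,

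$$N_2(d,\varepsilon,\delta)\ge c\,384^{-d}H^2\varepsilon^{-3}\ln\frac1{\varepsilon\delta}.$$

*Proof.* Consider a successful algorithm with $N$ pulls. For $x\in Q_i$, put $p=F_0(x)$ and $p'=p+\Phi_\theta(x)$. Then $2^{-d}\le p\le p'\le7/8$.

Let $\ell_\theta$ be the log-likelihood ratio of $\mathrm{Ber}(p)$ to $\mathrm{Ber}(p')$. Under $\mathrm{Ber}(p)$,

$$0\le\mathbb E\ell_\theta\le\frac{\Phi_\theta(x)^2}{p'(1-p')},\qquad\mathbb E\ell_\theta^2\le\Big(\frac1p+64\Big)\Phi_\theta(x)^2.$$

After averaging over $\theta\in\Theta_i$, both quantities are at most $M\beta$, where

$$\beta=33\cdot216\cdot384^d\varepsilon^3/H^2.$$

*Dependence on $\delta$.* Choose $i$ and $\theta$ uniformly. Each arm lies in the interior of at most one slab. The average Kullback–Leibler divergence of the transcript law under $F_0$ from that under $F_0+\Phi_\theta$ is therefore at most $N\beta$.

The algorithm distinguishes these two laws with error at most $\delta$. The Bretagnolle–Huber inequality gives

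$$N\beta\ge\ln\frac1{4\delta}\ge\frac13\ln\frac1\delta. \tag{2}$$

*Dependence on $\varepsilon$.* Suppose $N\le\ln M/(400\beta)$. Draw independent fair bits $\omega_i$ and independent uniform $\theta_i\in\Theta_i$. Let

$$F=F_0+\sum_i\omega_i\Phi_{\theta_i}.$$

This is a distribution function with density at most $2$. An $\varepsilon$-accurate estimate determines $\omega$, since $\omega_i=1$ exactly when $\sup_{Q_i}(\hat F-F_0)>\varepsilon$.

Fix the algorithm's internal randomness. The likelihood factors over slabs, so the $\omega_i$ are independent given the transcript. The posterior odds of $\omega_i=1$ are

$$\Lambda_i=\mathbb E_\theta\exp\Big(-\sum_{t:\,x_t\in\operatorname{int}Q_i}\ell_\theta(Y_t;x_t)\Big).$$

The success probability is thus at most $\mathbb E\prod_i\frac{\max(1,\Lambda_i)}{1+\Lambda_i}$.

Put $n_0=\ln M/(4M\beta)$, and let $\Lambda_i'$ be the same ratio using only the first $\lfloor n_0\rfloor$ pulls in slab $i$. At most $N/n_0\le M/100$ slabs have $\Lambda_i'\ne\Lambda_i$.

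Condition on $\omega_i=0$. Then $\mathbb E\Lambda_i'=1$, so $\Pr[\Lambda_i'>\sqrt M]\le M^{-1/2}$. By Jensen's inequality, $-\ln\Lambda_i'$ is at most the sum of $\mathbb E_\theta\ell_\theta$ over the pulls used. This sum has drift at most $\frac14\ln M$, and its martingale part has variance at most $\frac14\ln M$. Chebyshev's inequality gives $\Pr[\Lambda_i'<M^{-1/2}]\le4/\ln M$.

For $L_0$ large, the following therefore hold together with probability at least $3/4$:

- at least $M/3$ slabs have $\omega_i=0$;
- at most $M/10$ of those have $\Lambda_i'\notin[M^{-1/2},M^{1/2}]$.

On this event, at least $M/5$ slabs have $\Lambda_i\in[M^{-1/2},M^{1/2}]$. The success probability is then at most

$$\frac14+\exp\Big(-\frac{M}{5(1+\sqrt M)}\Big)<\frac9{10},$$

a contradiction. Hence $N>\ln M/(400\beta)$. Together with (2), this proves the theorem. ∎

A different perturbation is stronger when $d$ is large.

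**Theorem 2.** If $d\ge L\ge3$, then $N_2(d,\varepsilon,\frac1{10})\ge\frac45(d/L)^{L-2}$.

*Proof.* Let $k=L-2$, and let $I$ be a uniform $k$-subset of $[d]$. The density $1+\prod_{i\in I}\operatorname{sign}(\frac12-u_i)$ has distribution function $F_0+\Phi_I$, where

$$\Phi_I(x)=\prod_{i\in I}\min(x_i,1-x_i)\prod_{i\notin I}x_i\le F_0(x)\prod_{i\in I}2(1-x_i).$$

Since $\|\Phi_I\|_\infty=2^{-k}>2\varepsilon$, the transcript laws under $F_0$ and $F_0+\Phi_I$ must be at total variation distance at least $4/5$.

Put $s=\sum_i(1-x_i)$. Maclaurin's inequality and $F_0(x)\le e^{-s}$ give

$$\mathbb E_I\Phi_I(x)\le e^{-s}(2s/d)^k\le(k/d)^k.$$

Coupling the two runs until their first disagreement bounds the average total variation distance by $N(k/d)^k$. ∎

### B. Order-wise achievability

**Theorem 3.** With $m=m(\varepsilon/6\sigma)$,

$$N_\sigma(d,\varepsilon,\delta)\le\Big\lceil144\,\sigma4^dS_m^2\,\varepsilon^{-3}\ln\frac{2^{md+1}}\delta\Big\rceil .$$

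This is achieved by pulling independent uniform arms.

*Proof.* In one variable, let $E_j$ average over dyadic intervals of length $2^{-j}$. Put $D_0=E_0$ and $D_j=E_j-E_{j-1}$. For $j\in\mathbb N_0^d$, let $D_j=\bigotimes_kD_{j_k}$, with integral kernel $\kappa_j(x,u)$.

*Bias.* For scalar $j\ge1$, the function $v\mapsto(D_j\mathbf 1_{[v,1]})(x)$ is bounded by $1/2$ and supported on an interval of length $2^{1-j}$. Its $L_1$ norm is therefore at most $2^{-j}$, and this bound also holds for $j=0$. Writing $F$ as the integral of its density gives $|D_jF|\le\sigma2^{-|j|}$.

As $F$ is continuous, $F=\sum_jD_jF$. By Lemma 1, the function $F_m=\sum_{|j|\le m}D_jF$ is within $\varepsilon/2$ of $F$.

*Variance.* Put $\kappa=\sum_{|j|\le m}\kappa_j$ and

$$\hat F(x)=\frac1N\sum_tY_t\,\kappa(x,x_t).$$

This estimator has mean $F_m(x)$. For fixed $x$, the functions $\kappa_j(x,\cdot)$ are multiples of distinct Haar functions, so they are orthogonal. Each has supremum norm and squared $L_2$ norm at most $2^{|j|}$. Both $\|\kappa(x,\cdot)\|_\infty$ and $\|\kappa(x,\cdot)\|_2^2$ are thus at most

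$$V=2^{m+1}S_m\le12\sigma4^dS_m^2/\varepsilon.$$

Bernstein's inequality gives $\Pr[|\hat F(x)-F_m(x)|>\varepsilon/2]\le2e^{-N\varepsilon^2/12V}$. Both functions are constant on each of $2^{md}$ dyadic cubes, so a union bound finishes the proof. ∎

For fixed $d$ and $\sigma$, both $H$ and $S_m$ are $\Theta(L^{d-1})$. Theorems 1 and 3 therefore match.

**Corollary 1.** Fix $d\ge1$ and $\sigma\ge2$. For all sufficiently small $\varepsilon$ and all $\delta\le1/10$,

$$N_\sigma(d,\varepsilon,\delta)=\Theta\Big(\frac{\log^{2d-2}(1/\varepsilon)}{\varepsilon^3}\log\frac1{\varepsilon\delta}\Big).$$

We now let the dimension vary.

**Theorem 4.** For each $\sigma\ge2$ there are $c,C,\varepsilon_0>0$ such that, for all $d\ge1$ and $\varepsilon\le\varepsilon_0$,

$$\varepsilon^{-3}B^c\le N_\sigma(d,\varepsilon,\tfrac1{10})\le\varepsilon^{-3}B^C.$$

*Proof.* *Lower bound.* Since $H\ge(L/2d)^{d-1}$, Theorem 1 gives $N_\sigma\ge\varepsilon^{-3}(L/C_1d)^d$ in its range, for an absolute constant $C_1$. Put $C_2=\max(C_1^2,32)$. There are three cases.

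- If $d\le L/C_2$, then $N_\sigma\ge\varepsilon^{-3}(L/d)^{d/2}$, while $B\le(2eL/d)^d\le(L/d)^{2d}$.
- If $L/C_2<d\le9^4L$, apply the first case in dimension $\lfloor L/C_2\rfloor$. This gives $N_\sigma\ge\varepsilon^{-3}2^{\Omega(L)}$, while $B\le2^{d+L}=2^{O(L)}$.
- If $d>9^4L$ and $L\ge8$, Theorem 2 and $\varepsilon^{-3}\le8^L$ give $N_\sigma\ge\varepsilon^{-3}(d/L)^{L/2}$, while $B\le(d/L)^{2L}$.

*Upper bound for $d\le L$.* Here $m=O_\sigma(L)$ in Theorem 3, and $B\ge\max\{(1+L/d)^d,L+1\}$. Each of $4^d$, $md$ and $S_m\le(e(m+d)/d)^d$ is therefore $B^{O_\sigma(1)}$.

*Upper bound for $d>L$.* Put $\lambda=\ln(\sigma/\varepsilon)$. If $\sum_k(1-x_k)>\lambda$, then $F(x)<\varepsilon$, and we output zero.

For the remaining $x$, put $M=\lceil d/L\rceil$, and let $x_k^{(i)}$ be $x_k$ rounded up to a multiple of $2^{-i}/M$. Define

$$J_{k,0}=[0,1],\qquad J_{k,1}=(x_k^{(0)},1],\qquad J_{k,i+1}=(x_k^{(i)},x_k^{(i-1)}]\quad(i\ge1).$$

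Then $\mathbf 1_{[0,x_k]}=1-\sum_{i\ge1}\mathbf 1_{J_{k,i}}$. Multiplying these identities gives

$$F(x)=\sum_j\pm P(R_j),\qquad R_j=\prod_kJ_{k,j_k}.$$

We have $|J_{k,1}|\le1-x_k$ and $|J_{k,i+1}|\le2^{-i}/M$. Weighting term $j$ by $(3/2)^{|j|}$ shows that

$$\sum_{|j|>m}P(R_j)\le\sigma\Big(\frac23\Big)^m\prod_k\Big(1+\frac32(1-x_k)+\frac9{2M}\Big)\le\sigma\Big(\frac23\Big)^me^{3\lambda/2+9L/2}.$$

This is at most $\varepsilon/2$ for some $m$ with $L\le m=O_\sigma(L)$.

For $|j|\le m$, the mass $P(R_j)$ is a signed sum of at most $2^m$ arm means. As $x$ varies, these arms range over a set of size at most $(2M)^m$. Thus $Q=(2M)^m\binom{d+m}m$ bounds both the total number of arms used and the sum of absolute coefficients for any one $x$.

Estimate all these arm means to accuracy $\varepsilon/2Q$. By Hoeffding's inequality, $O(Q^3\varepsilon^{-2}\ln Q)$ pulls suffice. Finally, $Q\le(1+d/L)^{5m}\le B^{5m/L}$. ∎

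## V. A Sequential Algorithm for Arbitrary Distributions

Without a density bound, the useful arms depend on $P$, as in [1]. Lemma 2 supplies such arms only for a known reference distribution. The minimax method of [15], [16] turns it into an algorithm.

We allow $X_t$ to have any law $P_t$ on $[K]^d$, chosen from the history before step $t$. The target is the average $\frac1N\sum_tF_t$ of the corresponding distribution functions. This model includes i.i.d. samples and adaptively chosen point masses.

### A. Choosing arms and combining observations

A *test* is a pair $a=(z,s)\in[K]^d\times\{\pm1\}$. The algorithm maintains a strictly positive distribution $q$ on tests. At each step it chooses three objects:

- a forecast $f\in[0,1]^{[K]^d}$;
- a strictly positive distribution $\pi$ on arms;
- strictly positive distributions $q'(\cdot\mid x,b)$ on tests, one for each arm $x$ and outcome $b$.

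For a test $a=(z,s)$ and a possible sample $u$, define

$$\Gamma(a,u)=s\big(\mathbf 1\{u\le z\}-f(z)\big)+\gamma\Big(\sum_x\pi(x)\frac{q(a)}{q'(a\mid x,\mathbf 1\{u\le x\})}-1\Big).$$

Here $\gamma=2W/\varepsilon$, with $W$ taken from Lemma 2 at $\eta=\varepsilon/4$.

> **Algorithm 1.** Let $q_1$ be uniform. For $t=1,\dots,N$:
> 1. With $q=q_t$, find $(f_t,\pi_t,q_t')$ such that $\max_{a,u}\Gamma(a,u)\le3\varepsilon/4$.
> 2. Pull $x_t\sim\pi_t$ and observe $Y_t$.
> 3. Set $q_{t+1}=q_t'(\cdot\mid x_t,Y_t)$.
>
> Output $\hat F=\frac1N\sum_tf_t$.

**Lemma 4.** Step 1 is always feasible.

*Proof.* Use the variables $f$, $\pi$ and $y(x,b,a)=\pi(x)q'(a\mid x,b)$. Their domain is convex. The function $\Gamma$ is convex in them, because $\pi^2/y$ is jointly convex. By Sion's minimax theorem, it suffices to prove $\inf\mathbb E_\mu\Gamma\le\varepsilon/2$ for each distribution $\mu$ on pairs $(a,u)$. We may use choices with zero entries, since they are limits of positive choices with converging values.

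Let $F_a$ be the distribution function of $u$ given $a$, and put $\bar F=\mathbb E_\mu F_a$. Choose $f=\bar F$, and take $\pi$ from Lemma 2. By that lemma and the arithmetic–geometric mean inequality, the first term of $\Gamma$ has mean at most

$$\frac\varepsilon2+\frac W\varepsilon\,\mathbb E_{x\sim\pi}\operatorname{Var}_\mu F_a(x). \tag{3}$$

Fix $x$, and define vectors indexed by $b\in\{0,1\}$:

$$v_a=\big(\sqrt{1-F_a(x)},\sqrt{F_a(x)}\big),\qquad w=\sum_a\sqrt{q(a)\mu(a)}\,v_a.$$

Choose $q'(a\mid x,b)\propto\sqrt{q(a)\mu(a)}\,v_a(b)$. The $\mu$-mean of $q/q'$ is then $\|w\|^2$, which lies in $(0,1]$.

Put $e=w/\|w\|$, and let $\alpha_a$ be the angle between $v_a$ and $e$. The inequality $|\sin^2\alpha-\sin^2\alpha'|\le|\sin(\alpha-\alpha')|$ gives $|F_a(x)-e(1)^2|\le\sin\alpha_a$. Therefore

$$\operatorname{Var}_\mu F_a(x)\le\sum_a\mu(a)\sin^2\alpha_a\le\sum_a\big\|\sqrt{\mu(a)}v_a-\sqrt{q(a)}e\big\|^2=2-2\|w\|\le2(1-\|w\|^2).$$

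The second term of $\Gamma$ thus has mean at most $-\frac\gamma2\mathbb E_\pi\operatorname{Var}_\mu F_a(x)$. This cancels the variance term in (3). ∎

Step 1 is a convex program of size $K^{O(d)}$.

### B. Sample complexity

**Theorem 5.** Let $m=m(\varepsilon/4)$, and suppose

$$N\ge64\cdot16^dS_m^3\,\varepsilon^{-3}\ln(4K^{2d}/\delta).$$

Then $\|\hat F-\frac1N\sum_tF_t\|_\infty\le\varepsilon$ with probability at least $1-\delta$.

*Proof.* For $a=(z,s)$, put $r_t(a)=s(F_t(z)-f_t(z))$. Averaging the guarantee of Step 1 over $u\sim P_t$ gives

$$\mathbb E\Big[\frac{q_t(a)}{q_{t+1}(a)}\,\Big|\,\text{past}\Big]\le1+\frac{3\varepsilon/4-r_t(a)}\gamma\le\exp\frac{3\varepsilon/4-r_t(a)}\gamma.$$

It follows that

$$Z(a)=\frac{q_1(a)}{q_{N+1}(a)}\exp\Big(\frac1\gamma\sum_t\big(r_t(a)-\tfrac{3\varepsilon}4\big)\Big)$$

has mean at most one. With probability at least $1-\delta$, all $2K^d$ tests satisfy $Z(a)\le2K^d/\delta$. Since $q_{N+1}(a)\le1$, every test then has

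$$\sum_tr_t(a)\le\tfrac34\varepsilon N+\gamma\ln(4K^{2d}/\delta)\le\varepsilon N.\qquad∎$$

**Corollary 2.** Let $K=\lceil2d/\varepsilon\rceil$ and $\delta=1/10$, and let $\varepsilon\to0$.

1. For $d\le L$, we have $N_K^{\rm grid}=\varepsilon^{-3}B^{\Theta(1)}$.
2. $N_K^{\rm grid}=\varepsilon^{-3-o(1)}$ if and only if $d=o(L)$.
3. $N_K^{\rm grid}$ is polynomial in $1/\varepsilon$ if and only if $d=O(L)$.

*Proof.* Inequality (1) and Theorem 4 give the lower bound $\varepsilon^{-3}B^{\Omega(1)}$ for every $d$. Here we use $\binom{d+L-1}d\ge\sqrt B$ and $B\ge L+1$.

For $d\le L$, Theorem 5 gives $\varepsilon^{-3}B^{O(1)}$, by the estimates in the proof of Theorem 4. For every $d$ it gives $2^{O(d+L)}$. Finally, $\log B=o(L)$ exactly when $d=o(L)$, and $\log B=O(L)$ exactly when $d=O(L)$. ∎

## VI. The Price of a Second Dimension in Regret

Now let $d=2$, and let a pull earn $g(x_t)Y_t$. The function $g$ is known and $1$-Lipschitz in the $\ell_1$ norm. As in [3], the regret is

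$$R_T=T\sup_xg(x)F(x)-\mathbb E\sum_{t\le T}g(x_t)F(x_t).$$

A low-regret learner must mostly pull nearly optimal arms. We construct a set of far more than $1/\varepsilon$ such arms, none of which is approximately redundant given the others.

**Lemma 5.** Let $t\ge4$ and $b=t2^t$. There is a family of at least $b^t/16$ disjoint squares in $[0,1]^2$, each of side $b^{-t}$, with the following property. For each square $w$ there is a function $\Psi_w$ that equals $1$ on $w$, and equals $0$ on the other squares and on the boundary of $[0,1]^2$. It is a finite sum of products of univariate Lipschitz functions, and

$$|\Psi_w|\le t,\qquad|\partial_1\partial_2\Psi_w|\le2t^22^{-t}b^t.$$

*Proof.* Let $\mathcal D=\{2^t,\dots,b-2^t-1\}$. Associate with $z\in\mathcal D^t$ the square whose first coordinate has leading base-$b$ digits $z_1\cdots z_t$ and whose second has leading digits $z_t\cdots z_1$. There are $b^t(1-2/t)^t\ge b^t/16$ such squares.

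For $1\le l\le t$, let $R_l(z)$ be the rectangle with digit prefixes $z_1\cdots z_{l-1}$ and $z_t\cdots z_{l+1}$. It has area $b^{1-t}$ and records every entry of $z$ except $z_l$. Let $R_0(z)$ have prefixes $z_1\cdots z_{t-1}$ and $z_t$. It has area $b^{-t}$ and determines $z$. For fixed $l$, distinct rectangles have disjoint interiors.

In every case, the next digit of each coordinate lies in $\mathcal D$. Square $z$ therefore lies in the core of $R_l(z)$, meaning the set $[1/t,1-1/t]^2$ in relative coordinates. Let $\varphi_R$ be the product of two trapezoids that equals one on the core of $R$ and zero outside $R$. Then $|\partial_1\partial_2\varphi_R|\le t^2/\operatorname{area}(R)$.

Put $e_k=\mathbf 1\{z_k=w_k\}$. Telescoping gives $\mathbf 1\{z=w\}=\sum_{l=0}^tu_l(z)$, where

$$u_0=\prod_k(e_k-\tfrac12),\qquad u_l=\tfrac12\prod_{k<l}e_k\prod_{k>l}(e_k-\tfrac12)\quad(l\ge1).$$

Each $u_l$ depends only on $R_l(z)$. Also $|u_0|=2^{-t}$ and $|u_l|\le\frac12$.

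Define $\Psi_w=\sum_l\sum_Ru_l(R)\varphi_R$, with the inner sum over the distinct rectangles $R_l(z)$. This function has the required values and satisfies $|\Psi_w|\le t$. Its mixed derivative is at most

$$t^2\big(2^{-t}b^t+\tfrac t2b^{t-1}\big)\le2t^22^{-t}b^t.\qquad∎$$

**Theorem 6.** There is $c>0$ with the following property. For every sufficiently large $T$, there is a $1$-Lipschitz $g:[0,1]^2\to[0,1]$ such that every algorithm has

$$R_T\ge T^{2/3}e^{c\sqrt{\ln T}}$$

on some distribution with density at most $2$.

*Proof.* Tile $[\frac12,\frac34]^2$ by $n^2$ scaled copies of Lemma 5, where $n\ge b^{2t}$. Let $A$ be the set of centres of all the small squares, and let $\Delta(x)$ be the $\ell_\infty$ distance from $x$ to $A$. Put

$$\varepsilon=\frac{2^t}{32t^2b^tn^2},\qquad G=\frac{2^t}{512t^2}.$$

Then $|A|\ge G/\varepsilon$. For $w\in A$, let $\Phi_w$ be $\varepsilon$ times the corresponding scaled function $\Psi_w$, extended by zero outside its tile. Its mixed derivative is bounded by one. Hence $F_0+\Phi_w$ is a distribution function with density at most $2$.

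*Information per pull.* Let $w$ be uniform on $A$. If $x$ lies in a small square, then $\mathbb E_w\Phi_w(x)^2=\varepsilon^2/|A|$. Otherwise $\Delta(x)\ge1/(8nb^t)$ and $\mathbb E_w\Phi_w(x)^2\le t^2\varepsilon^2/n^2$. Using $n\ge b^{2t}$, both cases give

$$\mathbb E_w\Phi_w(x)^2\le\frac{\varepsilon^2}G\big(\varepsilon+\Delta(x)\big). \tag{4}$$

*The payoff.* Take

$$g=\frac{1-\Delta}{20\max(F_0,1/4)}.$$

This function is $1$-Lipschitz and at most $1/5$. It satisfies $gF_0\le(1-\Delta)/20$, with equality on $A$.

Suppose $T\le G\varepsilon^{-3}/160$, and write $\mathbb E_0$ for expectation under $F_0$. If $\mathbb E_0\sum_\tau\Delta(x_\tau)>T\varepsilon$, the regret under $F_0$ exceeds $T\varepsilon/20$. Otherwise (4) gives

$$\mathbb E_w\mathbb E_0\sum_\tau\Phi_w(x_\tau)^2\le2T\varepsilon^3/G\le1/80. \tag{5}$$

On the support of $\Phi_w$ we have $F_0+\Phi_w\in[\frac18,\frac{11}{16}]$, so one pull contributes divergence at most $10\Phi_w(x)^2$. By (5) and Pinsker's inequality, the transcript laws under $F_0$ and $F_0+\Phi_w$ have average total variation distance at most $1/4$.

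Call a round *exceptional* if $|\Phi_w(x_\tau)|>\varepsilon/8$. By (5), the expected number of exceptional rounds under $F_0$, averaged over $w$, is at most $128T\varepsilon/G\le T/4$. For some $w$, their expected number under $F_0+\Phi_w$ is therefore at most $T/2$.

Under that distribution, arm $w$ has mean reward at least $(1+\varepsilon)/20$. Every nonexceptional round has mean reward at most $1/20+\varepsilon/40$. In either case, then, some distribution has $R_T\ge T\varepsilon/80$.

*Parameters.* Take $t=\lfloor c_0\sqrt{\ln T}\rfloor$, and let $n\ge b^{2t}$ be the least integer with $T\le G\varepsilon^{-3}/160$. At $n=b^{2t}$ we have $G\varepsilon^{-3}=e^{O(t^2)}$, which is less than $T$ when $c_0$ is small. Thus $n>b^{2t}$.

Since $\varepsilon\propto n^{-2}$, minimality gives $T\ge G\varepsilon^{-3}/(160\cdot64)$. Hence $T\varepsilon=\Omega(T^{2/3}G^{1/3})$, and $G=e^{\Omega(\sqrt{\ln T})}$. ∎

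**Remark 1.** One route to $\tilde O(T^{2/3})$ discussed in [3] needs a procedure that learns $F$ on any given set of arms, using $\tilde O(\varepsilon^{-3})$ pulls of those arms. No such procedure exists. By (4) and Pinsker's inequality, accuracy $\varepsilon/3$ on $A$ requires $\Omega(G\varepsilon^{-3})$ pulls from $A$.

**Remark 2.** The payoff in Theorem 6 depends on $T$ and is not linear. The theorem is consistent with the bounds for bilateral trade in [4], [5].

## VII. Concluding Remarks

For bounded densities, each additional dimension multiplies the sample complexity by a factor of order $\log^2(1/\varepsilon)$. In fixed dimension, uniformly random arms are optimal up to a constant. For regret with Lipschitz payoffs, the second dimension already costs more than any power of $\log T$.

Three gaps remain.

- For arbitrary distributions in fixed dimension, on the grid of Corollary 2, we place the power of the logarithm only between $2d-1$ and $3d-2$.
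- For arbitrary distributions with $d\gg L$, our lower bound is quasi-polynomial and our upper bound is exponential.
- The exponent of the regret for bivariate Lipschitz payoffs still lies between $2/3$ and $7/10$.

## References

[1] S. Gupta, G. Joshi, O. Yağan. Active distribution learning from indirect samples. arXiv:1808.05334, 2018.

[2] M. Castiglioni, A. Lunghi, A. Marchesi. The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. arXiv:2602.10868, 2026.

[3] M. Castiglioni, A. Lunghi, A. Marchesi. Breaking the $T^{3/4}$ barrier for regret minimization with bi-dimensional CDFs. arXiv:2607.20258, 2026.

[4] M. Castiglioni, A. Lunghi, A. Marchesi. Optimal regret for profit maximization in bilateral trade. arXiv:2611.09558, 2026.

[5] J. Brüstle, S. Di Gregorio, F. Fusco, S. Leonardi. Regret bounds for profit maximization in bilateral trade: learning the best posted-price mechanism. arXiv:2611.08173, 2026.

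[6] R. Kleinberg, T. Leighton. The value of knowing a demand curve. FOCS, 2003.

[7] R. Paes Leme, B. Sivan, Y. Teng, P. Worah. Pricing query complexity of revenue maximization. SODA, 2023.

[8] P. Okoroafor, V. Gupta, R. Kleinberg, E. Goh. Non-stochastic CDF estimation using threshold queries. SODA, 2023.

[9] D. Dũng, V. Temlyakov, T. Ullrich. *Hyperbolic Cross Approximation.* Birkhäuser, 2018.

[10] M. H. Neumann. Multivariate wavelet thresholding in anisotropic function spaces. *Statistica Sinica*, 2000.

[11] F. Gao, J. A. Wellner. Global rates of convergence of the MLE for multivariate interval censoring. *Electronic Journal of Statistics*, 2013.

[12] B. Fang, A. Guntuboyina, B. Sen. Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *Annals of Statistics*, 2021.

[13] T. Kühn, W. Sickel, T. Ullrich. Approximation of mixed order Sobolev functions on the $d$-torus: asymptotics, preasymptotics, and $d$-dependence. *Constructive Approximation*, 2015.

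[14] J. L. Bentley. Multidimensional divide-and-conquer. *Communications of the ACM*, 1980.

[15] T. Lattimore, A. György. Mirror descent and the information ratio. COLT, 2021.

[16] D. J. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. arXiv:2206.13063, 2022.

[17] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 1994.

[18] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

[19] J. M. Hammersley. Monte Carlo methods for solving multivariable problems. *Annals of the New York Academy of Sciences*, 1960.
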